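# Minimax Optimal Thresholded Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a thresholded linear bandit, the arms are the points of $[0,1]^d$, each pull has a known linear cost, and the mean of a Bernoulli revenue jumps by an unknown amount $\Delta$ across an unknown hyperplane. Mehta et al. (2023) obtained $\tilde O(d^{1.5}\sqrt T)$ regret under regularity assumptions, proved an $\Omega(\sqrt T)$ lower bound, and asked whether the dependence on $d$ can be improved. We show that the minimax regret is $\Theta(\min\{T,\sqrt{dT}\})$, with no logarithmic factor. Our algorithm, Barter, attains this rate for every cost vector and needs no regularity assumption. It also improves the leading problem-dependent term from $(d^2\log d+d\log T)\log(T)/\Delta$ to $d\log(2+T\Delta^2)/\Delta$, which is optimal up to the logarithm.

## 1 INTRODUCTION

In most structured bandit problems, the regret of one exploratory pull is bounded by a constant, and the task is to keep the number of such pulls small. The thresholded linear bandits of Mehta et al. (2023) are different. Informative arms can cost up to $d$ times as much as the optimal arm, so the learner must control both the number of its experiments and their prices.

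**A Vendor with Many Features** Following the example of Mehta et al., consider a vendor who pays for each of $d$ quality features of a product. Demand rises by $\Delta$ once an unknown weighted sum of the features passes a threshold. Raising all features together reveals the jump, but loses money on every sale. Raising one feature at a time is cheap, but may never reach the threshold. How does the cost of finding the best product grow with $d$?

The problem has a statistical side and an optimization side. Statistically, it takes about $1/\Delta^2$ pulls to learn on which side of the hyperplane an arm lies. If the arm costs $O(\Delta)$, this contributes $O(1/\Delta)$ regret. The optimization side is a fractional knapsack problem with unknown weights, accessed through such noisy labels. If it could be solved for the price of $O(d)$ cheap labels, the regret would be of order $\min\{T\Delta,d/\Delta\}\le\sqrt{dT}$.

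That budget is too small to sort the coordinates, or to repeat each query often enough for a union bound. Our main idea is to do neither. We keep one arm on the profitable side of the hyperplane and repeatedly trade a random piece of it for something cheaper. Any harmful mistake puts the current arm on the wrong side, where it can be noticed and undone. While the arm is still expensive, randomly signed perturbations let us examine many coordinates with one query.

Our contributions are the following.

- We prove $O(\min\{T,\sqrt{dT}\})$ regret on every instance (Theorem 4).
- We prove a matching lower bound (Theorem 1).
- For the same algorithm, we prove a problem-dependent bound that is linear in $d$ and has a single logarithm (Theorem 3).

Section 2 defines the problem. Section 3 presents the regret bounds and reduces them to a query problem, whose solution is described in Section 4. Section 5 discusses what remains open, and the appendix completes the proofs.

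## 2 PROBLEM SETTING

The learner knows the horizon $T\ge2$ and a cost vector $v\in(0,\infty)^d$. In round $t$ it pulls $a_t\in[0,1]^d$, pays $\langle v,a_t\rangle$, and observes an independent Bernoulli revenue with mean
$$\mu(a_t)=p_0+\Delta\cdot\mathbf 1[\langle\theta^*,a_t\rangle\ge\tau].$$
The parameters $\theta^*\in[0,\infty)^d\setminus\{\mathbf 0\}$, $\tau>0$ and $0\le p_0<p_1=p_0+\Delta\le1$ are unknown. With $\mu_c(a)=\mu(a)-\langle v,a\rangle$, the regret is
$$\mathcal R_T=T\max_a\mu_c(a)-\mathsf E\sum_{t=1}^T\mu_c(a_t).$$

An arm is *positive* if $\langle\theta^*,a\rangle\ge\tau$, and *negative* otherwise. Let $v^*$ be the least cost of a positive arm, or $\infty$ if there is none. Then $\max_a\mu_c(a)=p_0+(\Delta-v^*)_+$. Algorithms may randomize, and all constants hidden in asymptotic notation are absolute.

**Related Work** The best bounds we know for $d>1$ are Theorems 14 and 15 of Mehta et al. (2023), for their algorithm MD-Leftist. They require a known lower bound $\theta_{\min}$ on the nonzero entries of the unit vector $\theta^*$. They also require $\Delta\le v_{\min}/16$, where $v_{\min}=\min\{1,\min_jv_j\}$. The table omits an additive term of order $(\Delta+\|v\|_1)\log(T)/v_{\min}^2$ from their upper bounds.

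| | Mehta et al. (2023) | This paper |
|---|---|---|
| Worst-case upper bound | $\big(d^{1.5}\log d+\sqrt d\log\frac{dT}{\theta_{\min}}\big)\sqrt T$ | $\sqrt{dT}$ |
| Worst-case lower bound ($T\ge d$) | $\sqrt T$ | $\sqrt{dT}$ |
| Coefficient of $1/\Delta$ when $v^*\le\Delta$ | $\big(d^2\log d+d\log\frac{dT}{\theta_{\min}}\big)\log T$ | $d\log(2+T\Delta^2)$ |

We take two ideas from that work: finding the scale of $\Delta$ with geometrically shrinking arms, and viewing the remaining task as a fractional knapsack problem.

Cesa-Bianchi et al. (2019) and Bacchiocchi et al. (2025) study rewards with several jumps on a one-dimensional action set. Lowd and Meek (2005) and Nelson et al. (2012) use membership queries to find a cheap point across a decision boundary. Messana et al. (2024) and Barat et al. (2026) study knapsack problems through membership and comparison oracles, respectively. These oracle results count noiseless queries, whereas our queries are noisy and are charged according to their cost.

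Several of our tools are adapted from earlier work. Backtracking after noisy decisions comes from Feige et al. (1994). Our credit counter follows the budgeting idea of Assadi and Wang (2020), and our sequential test is of the kind used by Chandrasekaran and Karp (2014). Random signs are a standard way to detect large coordinates (Alon et al., 1999; Charikar et al., 2002). Estimating weights by line searches from a boundary point is due to Lowd and Meek (2005).

## 3 MINIMAX REGRET

### 3.1 Lower Bound

We begin with the lower bound, which is proved in Appendix E.

**Theorem 1.** *Let $d\ge2$, $0<\Delta\le1/4$ and $\min_jv_j\ge\Delta/2$. For every algorithm there is an instance with jump $\Delta$, with $v^*=\Delta/2$, and with $\theta^*$ a standard basis vector, on which*
$$\mathcal R_T\ge\min\Big\{\frac{T\Delta}{16},\frac d{512\Delta}\Big\}.$$

Taking $\Delta=\min\{1,\sqrt{d/T}\}/16$ gives $\mathcal R_T\ge\min\{T,\sqrt{dT}\}/256$ whenever $v_{\min}\ge\min\{1,\sqrt{d/T}\}$. These instances have $\theta_{\min}=1$ and $\Delta\le v_{\min}/16$. For $d=1$, the $\Omega(\sqrt T)$ bound is Theorem 3 of Mehta et al. (2023).

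### 3.2 A Query Problem

The upper bounds rest on the following problem. We are given a box $[\mathbf 0,u]$ with $u\in(0,1]^d$, and there is an unknown vector $w\ge0$. A vector $x\ge0$ has *cost* $|x|=\sum_jx_j$, *weight* $w(x)=\langle w,x\rangle$ and *slack* $\sigma(x)=w(x)-1$. It is positive if $\sigma(x)\ge0$.

A query at a point $x$ of the box is *charged* $1+|x|$ and reports whether $x$ is positive. Each answer is independently wrong with a probability that depends only on the true label and is at most $1/3$. We are promised that OPT, the least cost of a positive point of the box, is at most $1$. Define
$$\operatorname{loss}(x)=\begin{cases}\min\{1,|x|-\mathrm{OPT}\}&\text{if $x$ is positive,}\\1&\text{otherwise.}\end{cases}$$

**Theorem 2.** *For each $\varepsilon\in(0,1/2]$ there are procedures LocalSearch$(\varepsilon)$ and GlobalSearch$(\varepsilon)$ that return a point of the box with expected loss $O(\varepsilon)$. Their total charges are $O(d/\varepsilon)$ and $O(d\log(d/\varepsilon))$, respectively. The charge bounds hold for every sequence of answers, even when the promise fails.*

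### 3.3 Barter Algorithm

For a scale $B>0$, put $u_j=\min\{1,v_j/B\}$. Identify $x\in[\mathbf 0,u]$ with the arm $a^B(x)=(Bx_j/v_j)_j$, which costs $B|x|$. Labels agree if $w_j=B\theta_j^*/(\tau v_j)$. Every arm of cost at most $B$ is represented. Hence, if $v^*\le B$, then $\mathrm{OPT}=v^*/B\le1$ and $a^B(u)$ is positive.

**Algorithm 1: Barter**

Let $\Delta_0=\sqrt{d/T}$. For $B=1,\frac12,\frac14,\dots$, as long as $B\ge\Delta_0$, run the following epoch with $K=2B/\Delta_0$.

1. Pull each of $\mathbf 0$ and $a^B(u)$ exactly $\lceil512B^{-2}\ln(4K^2)\rceil$ times, obtaining means $\hat p_0$ and $\hat p_1$. If $\hat p_1-\hat p_0<B/4$, go to the next epoch.
2. Obtain $\hat x$ from LocalSearch$(1/K)$ if $K\le\ln(dK)$, and from GlobalSearch$(1/K^2)$ otherwise. To answer a query at $x$, pull $a^B(x)$ exactly $\lceil64/B^2\rceil$ times, and report "positive" if the mean exceeds $(\hat p_0+\hat p_1)/2$.
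3. For all remaining rounds, pull $\mathbf 0$ if $|\hat x|>1$, and otherwise run MOSS on $\{\mathbf 0,a^B(\hat x)\}$.

If no epoch reaches step 2, pull $\mathbf 0$ in all remaining rounds.

We use the following guarantee for MOSS (Audibert and Bubeck, 2010). On two arms with i.i.d. rewards in $[0,1]$ and gap $G$, over a known horizon of at most $T$, its regret is $O(\min\{\sqrt T,\log(T)/G\})$. The net rewards in step 3 lie in $[-1,1]$, and we rescale them.

The first guarantee covers the case in which a positive arm is optimal.

**Theorem 3.** *If $v^*\le\Delta$, the regret of Barter satisfies*
$$\mathcal R_T=O\left(\frac{d\log(2+T\Delta^2)}\Delta+\min\Big\{\sqrt T,\frac{\log T}{\Delta-v^*}\Big\}\right).$$

The second has no hypothesis.

**Theorem 4.** *On every instance, the regret of Barter satisfies $\mathcal R_T=O(\min\{T,\sqrt{dT}\})$.*

**Remark 5.** Theorems 1 and 4 determine the minimax regret up to a constant factor. Theorem 1 also shows that the factor $d/\Delta$ in Theorem 3 is necessary throughout $\sqrt{d/T}\le\Delta\le1/4$.

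*Proof (of Theorems 3 and 4).* Put $\psi(B)=(d/B)\min\{K,\ln(dK)\}$. Since $dK/B=2\sqrt{dT}$, we have $\psi(B)\le2\sqrt{dT}$.

*A bound that always holds.* A pull of $a$ earns at most $\langle v,a\rangle$ less than a pull of $\mathbf 0$. The costs paid in step 1 total $O(\sqrt{dT}\sum_K\ln(K)/K)=O(\sqrt{dT})$, because the values $K\ge2$ form a geometric sequence. By Theorem 2, the costs paid in step 2 total $O(\psi(B))$. Thus, conditionally on any history before step 3, the regret is at most
$$(\Delta-v^*)_+T+O(\sqrt{dT}).\tag{1}$$
If $d>T$, only $\mathbf 0$ is pulled and the regret is at most $T$. If $v^*>\Delta$, then (1) suffices. If $\Delta<\Delta_0$, then (1) is $O(\sqrt{dT})=O(d/\Delta)$. We may therefore assume $v^*\le\Delta$ and $\Delta\ge\Delta_0$.

*Finding the scale.* Let $B^*$ be the power of two with $B^*/2<\Delta\le B^*$. Let $\mathcal E$ be the event that, in every completed step 1 with $B\ge B^*$, both means are accurate to within $B/32$. By Hoeffding's inequality, each epoch violates this with probability at most $K^{-2}$. So $\Pr(\mathcal E^c)=O(d/(T\Delta^2))$, and by (1) the event $\mathcal E^c$ contributes $O(d/\Delta)$.

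The arm $a^B(u)$ is positive for $B\ge B^*$. On $\mathcal E$, therefore, step 2 is reached at a scale $B$ with $\Delta\le B\le16\Delta/3$. (If the horizon ends earlier, the sums below are only truncated.) The regret of step 1 over all epochs is $O(d\ln(K)/B)=O(\psi(B))$.

*The search.* On $\mathcal E$, the midpoint $(\hat p_0+\hat p_1)/2$ lies between $p_0$ and $p_1$, at distance at least $3B/32$ from each. A simulated query thus errs with probability at most $e^{-9/8}<1/3$. Its regret is $O(B^{-2}(\Delta+B|x|))=O((1+|x|)/B)$, so step 2 contributes $O(\psi(B))$. Let $\zeta=B\operatorname{loss}(\hat x)$. Since $BT=dK^2/(4B)$, Theorem 2 gives $T\,\mathsf E\zeta=O(\psi(B))$ for either procedure.

*The last step.* Let $G=\Delta-v^*\le B$. If $\zeta\ge G/2$, every arm used in step 3 has regret at most $2\zeta$ per pull. If $\zeta<G/2$, then $a^B(\hat x)$ is positive, costs $v^*+\zeta\le B$, and beats $\mathbf 0$ by at least $G/2$. In both cases step 3 contributes at most $2\zeta T+O(\min\{\sqrt T,\log(T)/G\})$.

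Finally, $dK\le4B^2T$ gives $\psi(B)=O(d\log(2+T\Delta^2)/\Delta)$, and $d/\Delta\le\sqrt{dT}$. Both theorems follow. □

## 4 SOLVING THE QUERY PROBLEM

We describe the search through the challenges it has to meet.

The first challenge is noise. Our basic routine, Sweep, proposes trades and stores the accepted ones on a stack. It retests the top of the stack before each trade, so a constant error probability per step is enough. It stays with a coordinate for as long as trades involving that coordinate keep succeeding.

The second challenge is that the only point known to be positive is $u$, whose cost may be $d$. Paying $O(d)$ for each halving of the cost would total $O(d\log d)$. We therefore screen coordinates in bundles, using random signs. At cost level $C$, the screening saves a power of the ratio between $C$ and the nearer end of its range. This makes the sum over levels converge.

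**Proposition 6.** *WarmStart$(\varepsilon)$ always has charge $O(d\log(1/\varepsilon))$ and returns a point of cost at most $C_0:=512$. Under the promise, this point is positive with probability at least $1-\varepsilon$.*

The third challenge is to get from constant cost to $\mathrm{OPT}+\varepsilon$. Excess cost may come from a few very favorable trades or from many slightly favorable ones. We show that one of a short list of trade types always makes progress, and we randomize among them.

**Proposition 7.** *From a point $x$ with $|x|\le C_0$, Refine$(\varepsilon)$ always has charge $O(d/\varepsilon)$. If $x$ is positive, its output has expected loss $O(\varepsilon)$.*

For small $\varepsilon$ it is cheaper to estimate $w$. The last challenge is to do so although the weights may differ by arbitrary factors. We first fix the coordinates that every positive point nearly saturates. Polynomial precision then suffices for the others.

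**Proposition 8.** *From a point $x$ with $|x|\le C_0$, Estimate$(\varepsilon)$ always has charge $O(d\log(d/\varepsilon))$. If $x$ is positive, its output has expected loss $O(\varepsilon)$.*

LocalSearch is WarmStart followed by Refine, and GlobalSearch is WarmStart followed by Estimate. Since the loss is at most $1$, Theorem 2 follows from the three propositions.

## 5 DISCUSSION

We have shown that the minimax regret of thresholded linear bandits is $\Theta(\min\{T,\sqrt{dT}\})$, the same order as for a bandit with $d+1$ unrelated arms. Our constants are large, and we make no claim about practical performance.

Some questions remain. We do not know whether the logarithm in Theorem 3 has to multiply $d$. Our lower bound also needs costs that are not too small. Some such condition is necessary, since always pulling $\mathbf 1$ has regret at most $T\|v\|_1$. It would be interesting to find the exact rate for each very small or very uneven cost vector.

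## Overview of the appendix

Appendix A develops the routines for testing and trading. Appendices B, C and D prove Propositions 6, 7 and 8. Appendix E proves Theorem 1.

We fix a cheapest positive point $z$ with at most one coordinate strictly between $0$ and $u_j$, obtained by filling coordinates in decreasing order of $w_j$. For a set $J$ of coordinates, $x_J$ is $x$ with all other coordinates set to zero. A procedure started at $x$ *gains* $G$ if, with probability at least a positive absolute constant, it returns a positive point of cost at most $|x|-G$.

## A Testing and trading

### A.1 Three tests

Test$(y,\delta)$ takes the majority of $O(\log(1/\delta))$ queries at $y$. It errs with probability at most $\delta$. We put $\delta_0=10^{-3}$.

**Lemma 9 (Bisect; cf. Feige et al., 1994).** *Let $y(t)$, $t\in[0,1]$, be a coordinatewise nondecreasing segment in the box. Let $t^*$ be the least $t$ with $y(t)$ positive, or $1$ if there is none. With $O(\log(1/(\xi\delta)))$ queries we can find $\hat t\in[0,1]$ such that $|\hat t-t^*|\le\xi$ with probability at least $1-\delta$.*

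*Proof.* Treat $0$ as negative and $1$ as positive without querying. Call a dyadic interval correct if its left end is negative and its right end is positive. There is one correct interval at each depth, and it contains $t^*$.

Walk on the tree of dyadic intervals, starting at the root. In each step, test both ends and the midpoint with error $\delta_0$. Move to the parent if the interval appears incorrect, and to the indicated child otherwise. Consider the depth of the deepest correct ancestor (possibly the current interval) minus the distance to it. This quantity rises by one in an error-free step and falls by at most one otherwise. After $k$ steps it is at least $k/2$ with probability $1-e^{-\Omega(k)}$. Every point of the current interval is then within $2^{-k/2}$ of $t^*$. □

**Lemma 10 (Pick).** *Let $f\in(0,1]$, and suppose we can sample a random proposal that is either a point of the box or void. There is a procedure that makes $O(1/f)$ queries and returns a proposed point or nothing. It returns a negative point with probability at most $\delta_0$. If the proposal is positive with probability at least $f$, it returns nothing with probability at most $\delta_0$.*

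*Proof.* Draw up to $M=\lceil(2/f)\ln(2/\delta_0)\rceil$ proposals, and let $\ell=\lceil\log_2(M/\delta_0)\rceil$. Query each proposed point until the number of positive answers minus the number of negative answers reaches $\ell$ (accept) or $-1$ (reject). Return the first accepted point.

The gambler's ruin formula and Wald's identity give two facts. A positive point is accepted with probability at least $1/2$, and its test takes at most $3\ell$ expected queries. A negative point is accepted with probability at most $2^{-\ell}$, and its test takes at most $3$ expected queries.

The two failure probabilities are therefore at most $M2^{-\ell}\le\delta_0$ and $(1-f/2)^M\le\delta_0/2$. At most two positive points are examined in expectation, so the expected number of queries is at most $3M+6\ell$. Stop and return nothing after $2/\delta_0$ times this many queries. □

### A.2 Sweep

Sweep starts at a point $x$ of the box and is given two collections of nonnegative vectors.

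- There are *pieces* $D_1,\dots,D_N$, each of cost $h$, with $\sum_iD_i\le x$.
- There are *piles* $1,\dots,m$. Pile $j$ holds $k_j$ copies of a *chunk* $I_j$, where $|I_j|\le h$ and $x+\sum_jk_jI_j\le u$.

A *state of depth $t$* is obtained from $x$ by removing $t$ distinct pieces and adding $t$ chunks from the piles. Every state lies in the box and costs at most $|x|$.

**Algorithm 2: Sweep$(n,f)$, for $n$ a multiple of 16**

Start with the stack $(x)$, pointer $j=1$ and credit $0$. Repeat the following step until $n$ steps have been made or $j>m$.

1. Let $y$ be the top state. If its depth is positive and Test$(y,\delta_0)$ says "negative", pop it.
2. Otherwise run Pick with parameter $f$ and proposal $y+I_j-D_i$, where $i$ is uniform. The proposal is void if $y$ has already used $D_i$ or all of pile $j$, or if $N=0$. Push the returned state, if any.
3. A step with a push or a pop is a *move* and adds one to the credit. Any other step is a *miss* and subtracts one. If the credit is $-1$, increase $j$ by one and reset the credit to $0$.

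Output the stack entry at a uniformly random integer depth in $(n/16,n/8]$, or $x$ if there is no such entry.

Sweep makes $O(n/f)$ queries. It *succeeds* if its output is a positive state of depth greater than $n/16$.

The analysis uses a number $\Lambda\ge0$ that the algorithm need not know. A piece is *light* if $w(D_i)\le\Lambda$, and a pile is *good* if $w(I_j)\ge\Lambda$. Pile $j$ is *left early* if the pointer leaves it after fewer than $k_j$ steps on it.

**Lemma 11.** *Suppose $x$ is positive and at least $n+fN$ pieces are light.*

*(a) The probability that Sweep makes at least $n/4$ moves and does not succeed is at most $0.1$.*

*(b) Each good pile is left early with probability at most $0.004$.*

*(c) If $m\le n/2$, every run of $n$ steps has at least $n/4$ moves.*

*(d) If $m\le n/2$ and the good piles hold at least $2n$ chunks, Sweep succeeds with probability at least $1/2$.*

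*Proof.* Call a step faulty if Test errs, if Pick returns a negative state, or if Pick returns nothing although its proposal is positive with probability at least $f$. Given the past, a step is faulty with probability at most $3\delta_0$. Let $F$ be the number of faulty steps, so that $\mathsf EF\le3\delta_0n$.

(a) Each pop is either faulty or undoes a faulty push, so there are at most $F$ pops. If there are at least $n/4$ moves and $F\le n/16$, the final depth is at least $n/4-2F\ge n/8$. By Markov's inequality, $\Pr(F>n/16)\le48\delta_0$. At most $F$ stack entries are negative, so the output is negative with probability at most $16\,\mathsf EF/n\le48\delta_0$.

(b) Consider a step that is not faulty, among the first $k_j$ steps on a good pile $j$. If the top is negative, it is popped. If it is positive, a chunk and at least $fN$ light pieces are still available. Each of these pieces gives a positive proposal, so a state is pushed. During these steps the credit therefore dominates a simple random walk that steps down with probability $3\delta_0$. That walk ever reaches $-1$ with probability $3\delta_0/(1-3\delta_0)<0.004$.

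(c) The credit is nonnegative after every step and is reset at most $m$ times. Hence the number of misses exceeds the number of moves by at most $m$.

(d) By (b) and Markov's inequality, with probability at least $0.99$ the good piles left early hold at most half of the good chunks. In that case, leaving all piles takes at least $n$ steps, so the run has $n$ steps. Now apply (c) and (a). □

### A.3 Tighten and Exchange

Tighten$(n,f)$ runs Sweep$(n,f)$ with $n$ piles, each holding $n$ zero vectors. This run always has $n$ steps. On a fair coin, Tighten returns either Sweep's output or the top state at the start of a uniformly random step.

**Lemma 12.** *Suppose $x$ is positive and at least $n+fN$ pieces are light. With probability at least $0.1$, Tighten returns a positive state that has depth greater than $n/16$ or slack less than $\Lambda$.*

*Proof.* At a miss that is not faulty, the top is positive. Its slack is less than $\Lambda$, since otherwise every unused light piece would give a positive proposal. If the expected number of misses is at least $n/2$, the second option therefore works with probability at least $1/2-3\delta_0$.

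Otherwise, there are at least $n/4$ moves with probability at least $1/3$. By Lemma 11(a), the first option then works with probability at least $1/3-0.1>0.2$. □

Lemma 11(d) needs many good chunks. The next routine needs only that their total weight be large. It first collects the weight and then spreads it over many equal chunks.

**Algorithm 3: Exchange$(n,f)$, for $m\le n/2$ piles with chunks of cost at most $h/2$**

1. Let $y_1$ be the output of Sweep$(n,f)$, and let $t_j$ be the number of steps it spent on pile $j$. Put $x^+=x+\sum_j\min\{t_j,k_j\}I_j$.
2. Let $y_2$ be the output of Tighten$(32n,f)$ from $x^+$, with the same pieces.
3. Let $y_3$ be the output of Sweep$(32n,f)$ from $y_2$, with the pieces that $y_2$ has not used and one pile of $64n$ copies of $(x^+-y_2)/(64n)$.
4. Return one of $y_1,y_2,y_3$ uniformly at random.

Exchange makes $O(n/f)$ queries, at points of cost at most $|x^+|\le|x|+nh/2$. The chunk in step 3 costs at most $h/2$, because $y_2$ has depth at most $32n$.

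**Lemma 13.** *Suppose $x$ is positive, at least $64n+fN$ pieces are light, and*
$$\sigma(x)+\sum_{j\text{ good}}k_jw(I_j)\ge130n\Lambda.\tag{2}$$
*Then Exchange gains $nh/32$.*

*Proof.* Suppose the first Sweep has $n$ steps with probability at least $1/2$. By Lemma 11(a) and (c), it succeeds with probability at least $0.4$, and then $|y_1|\le|x|-(n/16)(h/2)$.

Otherwise, apply Lemma 11(b) and Markov's inequality. With probability at least $0.49$, the first Sweep leaves every pile, and the good piles left early carry at most half of the sum in (2). Then $\sigma(x^+)\ge65n\Lambda$. Given this, Lemma 12 shows that with probability at least $0.1$ the point $y_2$ is positive and one of two cases holds.

- Its depth exceeds $2n$. Then $|y_2|\le|x|-3nh/2$.
- Its slack is below $\Lambda$. Then $w(x^+-y_2)\ge64n\Lambda$, so the pile in step 3 is good. At least $32n+fN$ light pieces remain. By Lemma 11(d), with probability at least $1/2$ the point $y_3$ is positive and $|y_3|\le|y_2|-nh\le|x|-nh/2$. □

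## B Analysis of WarmStart

The main step is a routine, Shrink, that lowers the cost by a constant factor. Its input $x$ satisfies $C\le|x|<2C$ for a power of two $C\ge128$. We write $\rho=u-x$.

### B.1 Preliminaries

For $s\ge0$, *class* $s$ consists of the $d_s$ coordinates with $2^{-s-1}<u_j\le2^{-s}$. Put
$$U_s=\sum_{t\ge s}d_t2^{-t},\qquad R_s=32U_s/C.$$
Then $|u|\le U_0$ and $\sum_s2^sU_s\le2d$.

Let $\bar s$ be the largest $s$ with $R_s>1$, which exists since $R_0\ge32$. Coordinates in classes beyond $\bar s$ are *tiny*. Their capacities $u_j$ sum to at most $C/32$. For $s\le\bar s$, let $L_s\ge1$ be the largest power of two with $L_s^{11}\le\min\{R_s,C/128\}$. The query budget of Shrink will be proportional to
$$q(C)=\sum_{s\le\bar s}2^sR_s/L_s.$$

**Lemma 14.** *Summing over powers of two $C\in[128,U_0]$, we have $\sum_CCq(C)=O(d)$.*

*Proof.* We have $Cq(C)=32\sum_{s\le\bar s}2^sU_s/L_s$ and
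$$1/L_s\le2\big(C/(32U_s)\big)^{1/11}+2(128/C)^{1/11}.$$
A fixed $s$ occurs only for $128\le C<32U_s$. Over this range, each term on the right sums to $O(1)$. The total is thus $O(\sum_s2^sU_s)=O(d)$. □

Let $A\ge2^{20}$ be an absolute constant, fixed below, and let $N$ be the least power of two with $N\ge Aq(C)$. Then $N\ge A2^sL_s^{10}$ for all $s\le\bar s$. Also $q(C)\ge\sqrt{R_0}$. Set
$$h=|x|/N,\qquad n=N/2^{15},\qquad f=1/8,\qquad\gamma=h/(8U_0).$$
These choices give $N^{-3}\le\gamma\le1/(8N)$.

*Pieces.* Lay intervals of lengths $x_j$ end to end, with the tiny coordinates first. Cut the result into $N$ parts of length $h$. This defines pieces $D_1,\dots,D_N$ with sum $x$.

*Piles.* Split each class $s\le\bar s$ into *blocks* of $C/(128L_s^4)$ coordinates, and group its blocks into *bundles* of $L_s^6$ blocks. The last block and the last bundle of a class may be smaller. Since $d_s\le2^sU_s$, class $s$ has at most
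$$1+128d_s/(CL_s^2)\le5\cdot2^sR_s/L_s^2\tag{3}$$
bundles. A block $b$ of class $s$ gives a pile of $k_s$ copies of $\rho_b/k_s$, where
$$k_s=N2^{-s}/(64L_s^4)\ge2^{14}L_s^6.$$
One further pile, the *tiny pile*, splits the restriction of $\rho$ to the tiny coordinates into $N/16$ equal chunks. Every chunk costs at most $C/(2N)\le h/2$.

### B.2 Shrink

**Algorithm 4: Shrink**

1. Choose a uniformly random piece $D$. Let $y$ be the output of Tighten$(n,f)$ from $x+\gamma\rho$, with pieces $D_i/3$. With probability $1/2$, return $y$.
2. Run Bisect on the segment from $y-D/3$ to $y$, with accuracy $\gamma$ and error probability $1/2$. Call the resulting point $y_0$.
3. For each bundle, of class $s$ say, draw independent uniform signs $\chi_b$ for its blocks. Test the point
$$y_0+\gamma\Big(\sum_b\chi_b\rho_b-\tfrac12L_s^4k_sD\Big)\tag{4}$$
with error probability $L_s^{-6}/4$. *Flag* the bundle if the answer is "positive".
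4. List the tiny pile and then the piles of the flagged bundles, stopping before the first bundle that would bring the number of piles above $n/2$. Return the output of Exchange$(n,f)$ from $x$, with these piles and the pieces $D_i$.

The point (4) lies in the box. It is at most $x+2\gamma\rho\le u$. Since $\gamma L_s^4k_s/2\le1/3$, it is also at least $x-\frac13\sum_iD_i-\frac23D\ge\mathbf 0$.

**Lemma 15.** *Shrink has charge $O(Cq(C))$. Under the promise, if $x$ is positive, it gains $\Omega(C)$.*

*Proof.* Every queried point costs $O(C)$. Steps 1, 2 and 4 make $O(N)=O(q(C))$ queries. A test in step 3 makes $O(L_s)$ queries, so by (3) that step also makes $O(q(C))$.

*The reference weight.* Let $\Lambda=w(D)$. With probability $1/4$, the rank of $D$ in a fixed ordering of the pieces by increasing weight lies in $(N/4,N/2]$. Condition on such a $D$. At least $N/4\ge64n+fN$ pieces are light, and at least $N/2$ have weight at least $\Lambda$.

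Apply Lemma 12 to step 1 with threshold $\Lambda/3$. With probability at least $0.1$, the point $y$ is positive and has depth above $n/16$ or slack below $\Lambda/3$. In the first case,
$$|y|\le|x|+h/8-nh/48\le|x|-nh/96,$$
and returning $y$ gives the claim because $nh=\Omega(C)$.

Assume the second case, so that $\Lambda>0$ and $y-D/3$ is negative. Condition also on the algorithm continuing and on Bisect being correct. Then $|\sigma(y_0)|\le\gamma\Lambda/3$. By Lemma 13, it now suffices to show that (2) holds in step 4 with probability at least $1/32$.

*Enough weight is available.* Let $Z$ be the support of $z$. By the promise and the choice of $z$, we have $\sum_{j\in Z}u_j\le2$. The tiny coordinates meet at most $N/32+1$ pieces. There are at most $2^{\bar s+2}$ other coordinates in $Z$, and their intervals have total length at most $2$. They therefore meet at most $2/h+2^{\bar s+3}\le N/64+8N/A$ pieces.

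In all, at most $N/4$ pieces meet $Z$. So at least $N/4$ pieces avoid $Z$ and have weight at least $\Lambda$. Since $w(u_Z)\ge1$,
$$\sigma(x)+w(\rho_Z)=w(x-x_Z)+w(u_Z)-1\ge N\Lambda/4.$$

Call a coordinate *heavy* if it is not tiny and $w_j\rho_j\ge N\Lambda u_j/32$. Let $W$ be the sum of $w_j\rho_j$ over heavy coordinates. Let $W_0$ be the total weight of the tiny pile if it is good, and $0$ otherwise. Coordinates of $Z$ that are neither tiny nor heavy contribute at most $N\Lambda/16$ to $w(\rho_Z)$. If the tiny pile is not good, its total weight is also at most $N\Lambda/16$. Hence
$$\sigma(x)+W_0+W\ge N\Lambda/8.\tag{5}$$

*Heavy coordinates are flagged.* A block $b$ of class $s$ that contains a heavy coordinate has $w(\rho_b)\ge L_s^4k_s\Lambda$, so its pile is good. With probability at least $1/4$, we have $\chi_b=1$ and the other signed block weights in its bundle have a nonnegative sum. The point (4) is then positive. The bundle is thus flagged with probability at least $3/16>1/8$.

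The part of $W$ lying in flagged bundles is at most $W$ and has mean at least $W/8$. It is therefore at least $W/16$ with probability at least $1/16$.

*Few useless blocks are flagged.* Call a bundle *barren* if none of its piles is good. All its blocks then have $w(\rho_b)<k_s\Lambda$. The point (4) can be positive only if $\sum_b\chi_bw(\rho_b)\ge L_s^4k_s\Lambda/4$. By Hoeffding's inequality, a barren bundle is flagged with probability at most
$$e^{-L_s^2/32}+L_s^{-6}/4=O(L_s^{-6}).$$
By (3), flagged barren bundles contain $O(q(C))$ blocks in expectation, with a constant independent of $A$. Since $n\ge Aq(C)/2^{15}$, we can fix $A$ so that they contain at most $n/8$ blocks with probability at least $31/32$.

*Conclusion.* The last two events hold together with probability at least $1/32$. Suppose they do. If the list includes all flagged bundles, then by (5) the left side of (2) is at least $N\Lambda/128=256n\Lambda$.

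Otherwise the list has more than $n/2-n/32$ piles, since a bundle has at most $L_s^6\le n/32$ blocks. At least $n/4$ of these piles come from bundles that are not barren. Each such bundle has at most $L_s^6$ piles, including a good one of total weight at least $k_s\Lambda\ge2^{14}L_s^6\Lambda$. The left side of (2) is then at least $2^{12}n\Lambda$. □

### B.3 Proof of Proposition 6

A *trial* starts at $x=u$. While $|x|\ge128$, it computes $y=\mathrm{Shrink}(x)$. It replaces $x$ by $y$ if $|y|<|x|$ and Test$(y,\kappa C/U_0)$ says "positive". Here $\kappa$ is a small absolute constant. This verification makes $O(\log R_0)=O(q(C))$ queries.

Suppose first that verifications never err. Then $x$ stays positive, and by Lemma 15 the expected number of calls at each level $C$ is $O(1)$. By Lemma 14, the expected charge is $O(d)$. The real trial departs from this ideal one with probability $O(\kappa\sum_CC/U_0)=O(\kappa)$, which is at most $1/4$ for small $\kappa$.

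Abort the trial and return $\mathbf 0$ if its charge would exceed a sufficiently large multiple of $d$. A trial now always has charge $O(d)$ and returns a point of cost below $128$. By Markov's inequality, this point is positive with probability at least $1/2$.

WarmStart runs $r=\lceil8\ln(1/\varepsilon)\rceil$ independent trials, with outputs $x^{(1)},\dots,x^{(r)}$. It returns the coordinatewise minimum of $u$ and $(4/r)\sum_ix^{(i)}$, which costs at most $512$. With probability at least $1-e^{-r/8}\ge1-\varepsilon$, at least $r/4$ outputs are positive. The returned point then dominates their average, so it is positive. □

## C Analysis of Refine

### C.1 A favorable trade exists

Let $x$ be positive, with $|x|\le C_0$ and *gap* $|x|-\mathrm{OPT}>g>0$. Put $\rho=u-x$. For $t\in(0,|x|]$ and $t\in(0,|\rho|]$ respectively, define
$$\alpha(t)=\min\Big\{\lambda:\sum_{i:\,w_i\le\lambda}x_i\ge t\Big\},\qquad\beta(t)=\max\Big\{\lambda:\sum_{j:\,w_j\ge\lambda}\rho_j\ge t\Big\}.$$
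The function $\alpha$ is nondecreasing and $\beta$ is nonincreasing. Removing cost $t$ from $x$ loses weight at least $\int_0^t\alpha$, and adding cost $t$ adds weight at most $\int_0^t\beta$. Set
$$\lambda_0=\alpha(g/2),\qquad t_\ell=4^\ell g/32,\qquad\eta_\ell=8^{-\ell}/6.$$

**Lemma 16.** *At least one of the following holds.*

*(i) $\sigma(x)+\sum_{j:\,w_j\ge4\lambda_0}w_j\rho_j\ge\lambda_0g/4$.*

*(ii) For some integer $\ell\ge0$, we have $t_\ell\le\min\{|x|,|\rho|\}$ and $\alpha(t_\ell)\le(1-\eta_\ell)\beta(t_\ell)$.*

*Proof.* Suppose (i) fails, so that $\lambda_0>0$. Let $M=|(z-x)_+|$. Then $|(x-z)_+|>M+g$. Since $z$ is positive and $\alpha$ is nondecreasing,
$$\sigma(x)+\int_0^M\beta\ \ge\ \int_0^{M+g}\alpha\ \ge\ \int_0^M\alpha+\frac{\lambda_0g}2.$$

Define $\eta(t)=(1-\alpha(t)/\beta(t))_+$, with value $0$ where $\beta(t)=0$. This function is nonincreasing and at most $1$. Because (i) fails, $\sigma(x)$ and the integral of $\beta$ over $\{\beta\ge4\lambda_0\}$ sum to less than $\lambda_0g/4$. Elsewhere, $\beta-\alpha\le4\lambda_0\eta$. It follows that $\int_0^M\eta>g/16$.

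If $\eta(t_\ell)<\eta_\ell$ whenever $t_\ell\le M$, this integral would be at most $t_0+\sum_{\ell\ge0}3t_\ell\eta_\ell=g/16$. Hence (ii) holds. □

**Lemma 17.** *For $g\le C_0$ and each $\ell\ge0$ with $t_\ell\le C_0$, there is a routine Trade$(g,\ell)$ with charge $O(4^{-\ell}d/g)$ from any point of cost at most $C_0$. If that point is positive and has gap above $g$, then for some such $\ell$ the routine gains $\Omega(2^{-\ell}g)$.*

*Proof.* We give a routine for each case of Lemma 16. Both use $n=16d$ and at most $d$ piles. For a value of $h$ specified below, the pieces are $\lfloor x_i/h\rfloor$ copies of $h\mathbf e_i$ for each $i$. Thus $N\le C_0/h$. All queried points will have cost $O(1)$.

*Case (i).* Take $h=g/(10^4d)$ and $f=g/(4C_0)$. Pile $j$ splits $\rho_j\mathbf e_j$ into $\lceil2\rho_j/h\rceil$ equal chunks. Run Exchange$(n,f)$, which makes $O(d/g)$ queries.

Put $\Lambda=\lambda_0h$. At least $g/(2h)-d=4999d$ pieces are light, while $64n+fN\le3524d$. If a pile has two or more chunks, each costs at least $h/4$. So a pile with $w_j\ge4\lambda_0$ is either good or has total weight at most $\Lambda$. By (i), the left side of (2) is at least
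$$\lambda_0g/4-d\Lambda=2499d\Lambda\ge130n\Lambda.$$
Lemma 13 gives a gain of $nh/32=\Omega(g)$.

*Case (ii).* Take $h=t_\ell/(34d)$ and $f=t_\ell/(2C_0)$. Pile $j$ holds $\lfloor\rho_j/h\rfloor$ copies of $(1-\eta_\ell)h\mathbf e_j$. Run Sweep$(n,f)$, which makes $O(d/t_\ell)$ queries.

Put $\Lambda=\alpha(t_\ell)h$. At least $33d\ge n+fN$ pieces are light. The piles with $w_j\ge\beta(t_\ell)$ are good and hold at least $33d\ge2n$ chunks. Lemma 11(d) gives a gain of $\eta_\ell hd=\Omega(2^{-\ell}g)$.

For $\ell\ge1$, Trade runs the second routine. For $\ell=0$, it chooses between the two on a fair coin. □

### C.2 Proof of Proposition 7

For $g\le C_0$, let $S=\sum_{\ell:\,t_\ell\le C_0}2^\ell=\Theta(g^{-1/2})$. An *attempt* draws $\ell$ with probability $2^\ell/S$ and runs Trade$(g,\ell)$. It adopts the result $y$ if $y$ is cheaper than the current point and Test$(y,\varepsilon^2)$ says "positive". For now, assume that these verifications are free and never err.

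By Lemma 17, an attempt has expected charge $O(d/(gS))$. While the gap exceeds $g$, it lowers the cost by $\Omega(g/S)$ in expectation.

A *batch* consists of $\lceil A_1S\rceil$ attempts, cut off if its charge would exceed $A_2d/g$. Suppose it starts with gap at most $2g$, so that the total decrease is at most $2g$. Without the cutoff, the gap stays above $g$ with probability $O(1/A_1)$. The cutoff occurs with probability $O(A_1/A_2)$. For suitable constants $A_1$ and $A_2$, the batch ends with gap at most $g$ with probability at least $3/4$.

Let $g_i=2^i\varepsilon$. Refine runs stages $i=I,I-1,\dots,0$, where $I$ is the largest index with $g_I\le C_0$. Stage $i$ consists of $i+1$ batches with $g=g_i$. The total charge is $O(\sum_i(i+1)d/g_i)=O(d/\varepsilon)$.

The initial gap is at most $2g_I$. The probability that stage $i$ is the first to end with gap above its target $g_i$ is at most $4^{-i-1}$. In that event the final gap is at most $2g_i$. The expected final gap is therefore at most
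$$\varepsilon+\sum_{i\ge0}2g_i4^{-i-1}=2\varepsilon.$$

There are $O(\sum_i(i+1)g_i^{-1/2})=O(\varepsilon^{-1/2})$ attempts in all. The verifications thus add charge $O(\varepsilon^{-1/2}\log(1/\varepsilon))=O(1/\varepsilon)$. The probability that any of them errs is $O(\varepsilon^{3/2})$. □

## D Analysis of Estimate

*Proof (of Proposition 8).* Let $\nu=\varepsilon/d\le1/(2d)$. The procedure makes at most $2d+2$ calls to Test and Bisect, each with error probability $\varepsilon/(2d+2)$. Bisect is run with accuracy $\nu^{11}$. This takes $O(d\log(d/\varepsilon))$ queries. The procedure returns $\mathbf 0$ if a queried point would cost more than $C_0+2$, or if its final linear program is infeasible. This gives the charge bound.

Assume from now on that $x$ is positive and no call errs. We show that the output is positive and costs at most $\mathrm{OPT}+2\varepsilon$.

*Pinning coordinates.* Put $y=x+\nu(u-x)$. Then $y\ge\nu u$ and $\nu\sigma(u)\le\sigma(y)\le\sigma(u)$. Test $y-\nu^2u_j\mathbf e_j$ for each $j$. Let $P$ be the set of $j$ for which this point is negative, and let $J$ be its complement.

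For $j\in P$ we have $\nu w_ju_j>\sigma(u)$. Every positive $x'$ satisfies $w_j(u_j-x'_j)\le\sigma(u)$, and hence $u_j-x'_j\le\nu$. Raising the coordinates in $P$ to capacity therefore adds at most $\varepsilon$ to the cost of any positive point. For $j\in J$ we have $\nu^2w_ju_j\le\sigma(u)$, so
$$W:=w(u_J)\le\sigma(u)/\nu^3.\tag{6}$$

*Finding an interior boundary point.* Put
$$y^-=u_P+\nu^4u_J,\qquad y^+=u_P+(1-\nu^4)y_J.$$
Then $y^-\le y^+$, and (6) gives $\sigma(y^+)\ge\nu\sigma(u)-\nu^4W\ge0$. Test $y^-$ and return it if it is positive. Its cost is at most $\mathrm{OPT}+2\varepsilon$.

Otherwise $W>0$. Bisecting between $y^-$ and $y^+$ gives a point $y^0$ with $|\sigma(y^0)|\le\nu^{11}W$. Moreover, $\nu^4u_j\le y_j^0\le(1-\nu^4)u_j$ for all $j\in J$.

*Estimating the weights.* For each $j\in J$, run Bisect on the segment
$$t\mapsto y^0+\nu^4(tu_J-u_j\mathbf e_j),$$
which lies in the box. These points, like all earlier ones, cost at most $C_0+3\varepsilon$. The slack along the segment is $\sigma(y^0)+\nu^4(tW-w_ju_j)$. The result $\hat t_j$ therefore satisfies $|\hat t_j-w_ju_j/W|\le2\nu^7$.

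For $x'$ in the box with $x'_P=u_P$, define $\phi(x')=\sum_{j\in J}\hat t_j(x'_j-y^0_j)/u_j$. Then
$$|\phi(x')-\sigma(x')/W|\le2d\nu^7+\nu^{11}\le\nu^5.\tag{7}$$

*The output.* Return the cheapest such $x'$ with $\phi(x')\ge\nu^5$. It is positive by (7). To bound its cost, consider $(1-\nu)(u_P+z_J)+\nu u$. This point costs at most $\mathrm{OPT}+2\varepsilon$. By (6), its slack is at least $\nu\sigma(u)\ge\nu^4W\ge2\nu^5W$, so by (7) it is feasible. □

## E Lower bound

*Proof (of Theorem 1).* Instance $j$ has $p_0=1/2$, $\theta^*=\mathbf e_j$ and $\tau=\Delta/(2v_j)\le1$. Let
$$S_t=\{j:v_ja_{t,j}\ge\Delta/2\},\qquad s_t=\max\{1,|S_t|\}.$$
In instance $j$, the regret of round $t$ is
$$\frac\Delta2+\langle v,a_t\rangle-\Delta\mathbf 1[j\in S_t]\ \ge\ \frac\Delta2\big(s_t-\mathbf 1[j\in S_t]\big).\tag{8}$$

Put $n=\min\{T,d/(32\Delta^2)\}$. Let $t'\le T$ be the first round at which $M:=\sum_{t\le t'}s_t\ge n$. Let $E_j$ be the event that $\sum_{t\le t'}\mathbf 1[j\in S_t]>M/2$. These counts sum over $j$ to at most $M$, so the events $E_j$ are disjoint.

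Let $P_j$ be the law, in instance $j$, of the transcript up to the choice of $a_{t'}$, excluding the feedback of that round. Let $P_0$ be the corresponding law when every revenue is Bernoulli$(1/2)$. The divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+\Delta)$ is $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. The chain rule gives
$$\sum_{j=1}^d\mathrm{KL}(P_0\|P_j)\le4\Delta^2\,\mathsf E_0\sum_{t<t'}|S_t|\le4\Delta^2n\le d/8.$$

By the inequalities of Pinsker and Jensen,
$$\frac1d\sum_{j=1}^dP_j(E_j)\le\frac1d+\frac14\le\frac34.$$
Hence some $j$ has $P_j(E_j^c)\ge1/4$. On $E_j^c$, summing (8) over $t\le t'$ gives regret at least $\Delta n/4$. So $\mathcal R_T\ge\Delta n/16$ in that instance. □
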